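# A short proof of the approximation rates of Jiang's neural network operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Jiang's pointwise and Ditzian–Totik estimates for neural network operators with normalized exponential activations on graded nodes. First, we derive both estimates from one inequality valid for arbitrary separated nodes. The proof needs neither a separate endpoint case nor $K$-functionals. Second, we apply the same inequality on the real line. Finally, we show that our explicit constants have the best possible order of growth in the grading exponent.

**Keywords:** neural network operators; Shepard operators; graded nodes; Ditzian–Totik modulus

**Mathematics Subject Classification:** 41A25, 41A30, 41A36

## 1. Introduction

A basic question about feed-forward neural networks is how fast the error of an explicitly constructed network decreases as neurons are added. We consider networks of the form

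$$S_h(f,x):=\sum_{k=0}^n w_k(x)f(x_k),\qquad w_k(x):=\frac{e^{-|x-x_k|/h}}{\sum_{i=0}^n e^{-|x-x_i|/h}}, \tag{1.1}$$

where $x_0<\dots<x_n$ are nodes and $h>0$. The activations $w_k$ are positive and sum to one. Cao et al. studied these networks with equidistant nodes, on finite intervals in [1] and on the real line in [2].

Jiang [3] improved the rate near the endpoints by grading the nodes. For a real number $p\ge1$, put

$$\varphi(\theta):=\begin{cases}(2\theta)^p-1,&0\le\theta\le\frac12,\\ 1-(2-2\theta)^p,&\frac12<\theta\le1,\end{cases}$$

$$\psi(x):=(1-x^2)^{(p-1)/p},\qquad \delta_n(x):=n^{1-p}+\psi(x),$$

with $\psi\equiv1$ when $p=1$. The errors are measured by

$$\omega(f,t):=\sup_{|u-v|\le t}|f(u)-f(v)|,\qquad 
\omega_\psi(f,t):=\sup_{0<\tau\le t}\sup_z\left|f\left(z+\tfrac\tau2\psi(z)\right)-f\left(z-\tfrac\tau2\psi(z)\right)\right|,$$

where all arguments of $f$ are required to lie in its domain. The main theorem of [3] is the following.

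**Theorem 1.1** ([3, Theorem 2.1]). *Let $p\ge1$, $x_k=\varphi(k/n)$ and $h=n^{-p}$. There is a constant $C_p$, depending only on $p$, such that for all $f\in C([-1,1])$ and $x\in[-1,1]$,*

$$|S_h(f,x)-f(x)|\le C_p\,\omega\left(f,\frac{\delta_n(x)}n\right)\quad\text{and}\quad |S_h(f,x)-f(x)|\le C_p\,\omega_\psi\left(f,\frac1n\right).$$

The only earlier proof we know is the original one. It quotes five inequalities for the distances $|x-x_k|$ from Yu and Zhou [4], treats endpoint and interior values of $x$ separately, and estimates five partial sums. For the second bound it also invokes the equivalence of moduli and $K$-functionals from [5].

The operators (1.1) are relatives of Shepard's rational operators; see [6] for pointwise estimates for the latter and [7] for a survey. The closest general result we know is that of Senger, Sun and Wu [8, Theorem 3.3]. They prove a Jackson estimate for scaled Shepard operators by summing the tail of the kernel over separated nodes. Their nodes must be quasi-uniform, which excludes Jiang's when $p>1$, since the gaps then range from order $n^{-p}$ to order $n^{-1}$.

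Our simplification is to write $|x-x_k|$ as the distance from $x$ to the nearest node plus an excess. The first part is the same for all $k$. The excess controls both the decay of $w_k(x)$ and the remaining increment of $f$, so we never need an upper bound for it. This removes the estimates for distant nodes on which the original proof rests.

From [3] we retain two devices: bounding the denominator in (1.1) by a single term, and passing to $f\circ\varphi$. The summation over separated nodes is standard, as in [8]. The comparison of the modulus of $f\circ\varphi$ with $\omega_\psi$ is also known and is used in [3]. Here we prove the direction we need by the classical Hermite–Hadamard convexity argument.

We write $\|\cdot\|_I$ for the supremum norm on $I$. Besides monotonicity, the only property of $\omega$ that we use is

$$\omega(f,\lambda t)\le\lceil\lambda\rceil\,\omega(f,t)\le(1+\lambda)\,\omega(f,t),\qquad\lambda\ge0, \tag{1.2}$$

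which follows by dividing a segment into equal parts.

Section 2 contains the whole proof of Theorem 1.1. Section 3 gives an application to the real line, and Section 4 gives lower bounds for the constants.

## 2. The operators on finite intervals

Fix $p\ge1$ and an integer $n\ge1$, and let $X=\{x_k=\varphi(k/n):0\le k\le n\}$. Jiang's operator is

$$N_p(f,X,x):=\sum_{k=0}^n f(x_k)\frac{e^{-n^p|x-x_k|}}{\sum_{i=0}^n e^{-n^p|x-x_i|}}. \tag{2.1}$$

We prove Theorem 1.1 in the following explicit form.

**Theorem 2.1.** *Let $q=\lceil2p\rceil$. For every $f\in C([-1,1])$,*

$$|N_p(f,X,x)-f(x)|\le(q+6)\,\omega\left(f,\frac{\delta_n(x)}n\right),\qquad -1\le x\le1, \tag{2.2}$$

*and*

$$\|N_p(f,X)-f\|_{[-1,1]}\le7q\,\omega_\psi\left(f,\frac1n\right). \tag{2.3}$$

**Remark 2.1.** The constants are unspecified in [3]. Those above grow linearly in $p$, and Section 4 shows that slower growth is impossible.

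Both estimates come from the next lemma, in which the nodes need not be those of $X$.

**Lemma 2.1.** *Suppose that the nodes in (1.1) satisfy $x_k-x_{k-1}\ge h$ for $1\le k\le n$. For $f\in C([x_0,x_n])$ and $x\in[x_0,x_n]$, put*

$$d:=\min_k|x-x_k|,\qquad E(x):=\max_{|y-x|\le d}|f(y)-f(x)|.$$

*Then*

$$|S_h(f,x)-f(x)|\le E(x)+6\,\omega(f,h). \tag{2.4}$$

*Proof.* Write $|x-x_k|=d+t_kh$, where $t_k\ge0$. The denominator in (1.1) is at least $e^{-d/h}$, so $w_k(x)\le e^{-t_k}$. Going from $x$ to $x_k$ by a step of length $d$ followed by one of length $t_kh$, we get from (1.2)

$$|f(x_k)-f(x)|\le E(x)+(1+t_k)\,\omega(f,h).$$

Since the weights sum to one,

$$|S_h(f,x)-f(x)|\le E(x)+\omega(f,h)\sum_{k=0}^n(1+t_k)e^{-t_k}.$$

Number the nodes $x_k\ge x$ by $i=0,1,\dots$, moving away from $x$, and do the same for the nodes $x_k<x$. By separation, a node numbered $i$ has $t_k\ge i$. As $(1+t)e^{-t}$ decreases on $[0,\infty)$, the last sum is at most

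$$2\sum_{i=0}^\infty(1+i)e^{-i}=\frac{2}{(1-e^{-1})^2}<6.\qquad\square$$

We return to the nodes $X$. The map $\varphi$ is an increasing $C^1$ bijection from $[0,1]$ onto $[-1,1]$, and differentiation gives

$$\varphi'(\theta)=2p\,(1-|\varphi(\theta)|)^{(p-1)/p}\le2p\,\psi(\varphi(\theta)). \tag{2.5}$$

Moreover,

$$\varphi(\theta+1/n)-\varphi(\theta)\ge n^{-p},\qquad 0\le\theta\le1-1/n. \tag{2.6}$$

Indeed, one half of $[\theta,\theta+1/n]$ lies in $[0,\frac12]$ or in $[\frac12,1]$. Over that half, $\varphi$ increases by $(a+1/n)^p-a^p\ge n^{-p}$ for some $a\ge0$. In particular, Lemma 2.1 applies to $N_p$ with $h=n^{-p}$.

*Proof of (2.2).* By symmetry, assume that $x=\varphi(\theta)$ with $\theta\le\frac12$. Since $\varphi'$ is nondecreasing on $[0,\frac12]$, (2.5) gives

$$d\le\varphi(\theta)-\varphi\left(\frac{\lfloor n\theta\rfloor}n\right)\le\frac{\varphi'(\theta)}n\le\frac{2p\,\psi(x)}n.$$

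As $E(x)\le\omega(f,d)$, it follows from (2.4) and (1.2) that

$$|N_p(f,X,x)-f(x)|\le q\,\omega\left(f,\frac{\psi(x)}n\right)+6\,\omega(f,n^{-p}).$$

Both $\psi(x)/n$ and $n^{-p}$ are at most $\delta_n(x)/n$. $\square$

*Proof of (2.3).* Put $F=f\circ\varphi$. The interval $[x-d,x+d]$ is contained in some $[x_{j-1},x_j]$, so $E(x)\le\omega(F,1/n)$. By (2.6), points at distance at most $n^{-p}$ have preimages under $\varphi$ at distance at most $1/n$, so also $\omega(f,n^{-p})\le\omega(F,1/n)$. Hence (2.4) and (1.2) yield

$$\|N_p(f,X)-f\|_{[-1,1]}\le7\,\omega\left(F,\frac1n\right)\le7q\,\omega\left(F,\frac1{qn}\right). \tag{2.7}$$

Let $0\le s<t\le1$ with $t-s\le1/(qn)$, and put $u=\varphi(s)$, $v=\varphi(t)$ and $z=(u+v)/2$. The function $1/\psi$ is convex on $(-1,1)$, being the exponential of the convex function $-\frac{p-1}p\log(1-y^2)$. Its value at $z$ is therefore at most its mean over $(u,v)$. Together with (2.5), this gives

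$$\tau:=\frac{v-u}{\psi(z)}\le\int_u^v\frac{dy}{\psi(y)}=\int_s^t\frac{\varphi'(\theta)}{\psi(\varphi(\theta))}\,d\theta\le2p(t-s)\le\frac1n.$$

Since $u=z-\frac\tau2\psi(z)$ and $v=z+\frac\tau2\psi(z)$, we have

$$|F(t)-F(s)|=|f(v)-f(u)|\le\omega_\psi(f,1/n).$$

Thus $\omega(F,1/(qn))\le\omega_\psi(f,1/n)$, and (2.3) follows from (2.7). $\square$

## 3. The operators on infinite intervals

Lemma 2.1 also gives Jiang's unweighted estimate on $\mathbb R$. For $m>0$ and an integer $n\ge1$, let

$$g(x):=\sum_{k=-n}^n f(k/m)\frac{e^{-m|x-k/m|}}{\sum_{i=-n}^n e^{-m|x-i/m|}}.$$

**Theorem 3.1.** *Let $f\in C(\mathbb R)$ have finite limits $B_1$ at $+\infty$ and $B_2$ at $-\infty$, and put*

$$\varepsilon_f(t):=\max\Big\{\sup_{x\ge t}|f(x)-B_1|,\ \sup_{x\le-t}|f(x)-B_2|\Big\}.$$

*Then*

$$\|f-g\|_{\mathbb R}\le7\,\omega\left(f,\frac1m\right)+2\,\varepsilon_f\left(\frac nm\right).$$

*Proof.* Put $b=n/m$. On $[-b,b]$, Lemma 2.1 applies with $h=1/m$ and $d\le h$, and gives $|f-g|\le7\omega(f,1/m)$. For $x>b$, the factor $e^{-m(x-b)}$ cancels from the numerator and denominator, so $g(x)=g(b)$. Therefore

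$$|f(x)-g(x)|\le|f(x)-f(b)|+|f(b)-g(b)|\le2\varepsilon_f(b)+7\omega(f,1/m).$$

The case $x<-b$ is symmetric. $\square$

**Remark 3.1.** This is [3, Theorem 3.1] with explicit constants and without the additional term $e^{-(1-1/m)n}\|f\|_{\mathbb R}$. The weighted estimate [3, Theorem 3.2] is a separate result that we do not consider.

## 4. An example

Let $n$ be even, let $X$ be as in Section 2, and take $f(x)=\operatorname{dist}(x,X)$ on $[-1,1]$. This function vanishes at the nodes, so $N_p(f,X)=0$. The points $0$ and $1-(1-2/n)^p$ are consecutive nodes, and the error at their midpoint is

$$\frac{1-(1-2/n)^p}2=\frac{p+o(1)}n\qquad(n\to\infty).$$

On the other hand, $f$ has Lipschitz constant $1$, while $\psi\le1$ and $\delta_n\le2$. Hence

$$\omega\left(f,\frac{\delta_n(x)}n\right)\le\frac2n,\qquad\omega_\psi\left(f,\frac1n\right)\le\frac1n.$$

Any constant valid for all $f$ and $n$ must therefore be at least $p/2$ in (2.2) and at least $p$ in (2.3). Ours satisfy $q+6\le9p$ and $7q\le21p$.

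## 5. Conclusions

On $h$-separated nodes, the error of the network (1.1) at $x$ is at most the largest change of $f$ within the nearest-node distance of $x$, plus $6\omega(f,h)$. Together with the elementary properties (2.5) and (2.6) of the grading map and a convexity argument, this proves both parts of Jiang's theorem for all $p\ge1$ and $n\ge1$, with constants of optimal order in $p$.
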